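# Differentially Private and Strategy-Proof Spectrum Auctions: An Approximation Scheme for the Optimal Private Revenue

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sale of one channel to $n$ bidders with a unit disk conflict graph and known, independent priors. The auction must be truthful in expectation, and its set of winners must be differentially private. For this problem, Zhu and Shin stated a guarantee of $1/12$ of the optimal revenue, less an additive term. We present CORE, an $\varepsilon$-differentially private auction that earns a $1-\eta$ fraction of the expected revenue of the best such auction on every instance, with no additive loss. It runs in polynomial time for each fixed $\eta>0$. The result holds for every $\varepsilon$ under monotone hazard rate (MHR) priors, and for bounded $\varepsilon$ under arbitrary bounded priors. The key step shows that, within a bounded area, a constant number of bidders supports almost all the revenue that privacy permits. We also give a quadratic-time auction that earns $1/4$ of the optimal private revenue for every $(\varepsilon,\delta)$. Finally, for MHR priors and clique number $\omega$, we show that the fraction of the non-private optimum that $\varepsilon$-private auctions can guarantee is $\Theta(\min\{1,\varepsilon/\ln(e\omega)\})$.**

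## I. Introduction

Short-term spectrum leases are auctioned repeatedly to the same service providers. Anyone can observe who transmits after a sale, so the list of winners gradually reveals what the channel is worth to each provider. Differential privacy [8] limits this disclosure, at some cost in revenue.

Three requirements make such an auction hard to design. Spatial reuse makes winner selection an NP-hard independent set problem. Strategy-proofness requires winning probabilities to be monotone in the bids. Privacy links the outcomes of neighboring bid profiles, so the auction cannot be optimized one profile at a time.

Zhu and Shin [26] proposed PASS, a polynomial-time, strategy-proof and $(\varepsilon,\delta)$-differentially private auction for MHR priors. Their main revenue theorem states that PASS earns $\mathcal{REV}^*/12-O(\ln n)$ with high probability, where $\mathcal{REV}^*$ is the non-private optimum.

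A better constant alone would leave the question unresolved. In a fixed area with bounded values, $\mathcal{REV}^*$ is bounded, so the additive term eventually exceeds it. If the area grows, Section VI shows that for small $\delta$ no private auction meets such a bound. We therefore compare with $\mathrm{OPT}_{\varepsilon,\delta}$, the largest expected revenue of any strategy-proof $(\varepsilon,\delta)$-private auction on the given instance, regardless of running time.

Our contributions, all for the model of Section III, are the following.

- **An approximation scheme (Theorems 3–5).** For fixed $\eta$, CORE is polynomial-time, strategy-proof and $\varepsilon$-private, and earns at least $(1-\eta)\mathrm{OPT}_{\varepsilon,0}$. This holds for all $\varepsilon>0$ under MHR priors, and for bounded $\varepsilon$ under arbitrary priors. The guarantee extends to the benchmark $\mathrm{OPT}_{\varepsilon,\delta}$ when $\delta$ is at most a small constant times $\min\{1,\varepsilon\}/\omega$.
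- **A fast auction (Theorem 2).** SWEEP takes $O(n^2)$ time, as PASS does. It is $(\varepsilon,\delta)$-private and earns at least $\mathrm{OPT}_{\varepsilon,\delta}/4$, for all priors and all privacy parameters.
- **The original benchmark (Theorems 6–8).** Under the assumptions of [26], in a fixed area and for fixed $\varepsilon$, CORE replaces $1/12$ by $1-\eta$ and removes $\delta$. For MHR priors in any area, both auctions earn an $\Omega(\min\{1,\varepsilon/\ln(e\omega)\})$ fraction of $\mathcal{REV}^*$. No $\varepsilon$-private auction guarantees a fraction of larger order.

Section II discusses earlier work and Section III defines the problem. Sections IV and V present SWEEP and CORE. Section VI compares them with the non-private optimum, and Section VII concludes.

## II. Related Work

McSherry and Talwar [21] brought differential privacy to mechanism design through the exponential mechanism. Huang and Kannan [15] made it exactly truthful for welfare, and Zhu and Shin [26], the closest work to ours, applied it to virtual valuations. Other differentially private spectrum auctions include DEAR [25], DIARY [24] and the double auction of [6]. We know of no earlier approximation scheme for the optimal revenue of a differentially private auction. Eilat *et al.* [9] study optimal mechanisms under a different, Bayesian measure of privacy.

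Al-Ayyoub and Gupta [1] approximate spectrum revenue without privacy. The shifting technique [13], [16], [19] gives approximation schemes for independent sets in unit disk graphs. PPS [14] uses it to approximate welfare with encrypted bids, but its winner set is a deterministic function of the bids and is not differentially private. For us, shifting is only a first step, because a bounded area can still contain all $n$ bidders and exponentially many linked bid profiles.

We borrow several other tools. Optimal private mechanisms are written as linear programs in [11], [20]. Randomized response is due to Warner [23]. Two-level randomizers are known to be extremal for local privacy [17], and Azize *et al.* [4] show that binary reports suffice for locally private optimal stopping. SWEEP combines the reduction to single bidders, as in Alaei [2], with the backward prices and charging argument of Baek and Ma [5]. Resampling within intervals comes from Hartline and Lucier [12]. Our main new step, Lemma 5, uses disjoint completions of a common set, in the manner of sunflowers [10].

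## III. Problem Formulation

### A. Model

A trusted seller offers one channel to bidders $\mathcal N=\{1,\dots,n\}$ at public locations in the plane. Two bidders conflict if their distance is at most $d$. A set of bidders is *feasible* if no two of its members conflict. Let $\alpha$ be the largest size of a feasible set, and $\omega$ the largest size of a clique of the conflict graph.

Valuations $v_i$ are independent, with known priors $F_i$ on intervals $V_i=[\underline v_i,\overline v_i]\subseteq[0,v_{\max}]$. Bids also lie in $V_i$. Write
$$q_i(t)=\Pr[v_i\ge t],\qquad r_i(t)=t\,q_i(t),\qquad R_i=\max_{t\in V_i}r_i(t).$$
All maxima over prices below exist because $q_i$ is upper semicontinuous.

A prior is *MHR* if it has a density $f_i$ such that, in the interior of $V_i$, $f_i$ is positive and $f_i/q_i$ is nondecreasing. Its virtual valuation $\phi_i(t)=t-q_i(t)/f_i(t)$ is then increasing.

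Running times count arithmetic operations and one-dimensional queries about a single prior. A query evaluates $q_i$, its inverse or $\phi_i$, finds a best price in (3) or (5) below, or finds the extreme prices at which $r_i$ reaches a given level. For a prior with finite support, each query we need is a scan of that support.

### B. Solution Concepts

An *allocation rule* $M$ maps a bid profile $\vec b$ to a random feasible set. Let $x_i(\vec b)=\Pr[i\in M(\vec b)]$. The rule is *monotone* if each $x_i$ is nondecreasing in $b_i$ for every fixed $\vec b_{-i}$.

**Definition 1.** An auction is *strategy-proof* if, whatever the other bids, truthful bidding maximizes a bidder's expected utility and makes it nonnegative.

**Definition 2.** A rule is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[M(\vec b)\in\mathcal S]\le e^\varepsilon\Pr[M(\vec b')\in\mathcal S]+\delta$$
for every family $\mathcal S$ of sets and all profiles $\vec b,\vec b'$ that differ in one bid. When $\delta=0$ we call it *$\varepsilon$-private*.

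As in [26], privacy concerns the winner set. Section V-C comments on payments. Throughout, $\varepsilon>0$.

**Theorem 1** ([3], [22])**.** *A rule admits payments that make it strategy-proof if and only if it is monotone. The largest such expected payments are*
$$p_i(\vec b)=b_ix_i(\vec b)-\int_{\underline v_i}^{b_i}x_i(z,\vec b_{-i})\,dz. \tag{1}$$

The *curve* of bidder $i$ under $M$ is $y_i(z)=\mathbf E[x_i(z,\vec v_{-i})]$. His expected payment is $\mathrm{Rev}_i(M)=\mathrm{Pay}_i(y_i)\ge0$, where $\mathrm{Pay}_i$ is the linear functional
$$\mathrm{Pay}_i(y)=\mathbf E\Big[v_iy(v_i)-\int_{\underline v_i}^{v_i}y(z)\,dz\Big].$$
For an MHR prior, Fubini's theorem gives Myerson's identity $\mathrm{Pay}_i(y)=\mathbf E[\phi_i(v_i)y(v_i)]$. We abbreviate $\mathbf E[y(v_i)]$ to $\mathbf Ey$, and put $\mathrm{Rev}(M)=\sum_i\mathrm{Rev}_i(M)$.

A rule is *admissible* if it is monotone and $(\varepsilon,\delta)$-private. For $U\subseteq\mathcal N$, let $\mathrm{OPT}_{\varepsilon,\delta}(U)$ be the supremum of $\mathrm{Rev}(M)$ over admissible rules for the bidders in $U$. We omit $U$ when $U=\mathcal N$. The supremum over all monotone rules is $\mathcal{REV}^*$.

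**Lemma 1.** *Let $M$ be admissible on $U$, and let $U'\subseteq U$. Define $M|_{U'}$ by drawing the bids outside $U'$ from their priors, running $M$, and keeping the winners in $U'$. Then $M|_{U'}$ is admissible, and each $i\in U'$ has the same curve as under $M$.*

*Proof.* For each value of the simulated bids, the resulting rule is monotone and private. Averaging preserves both properties. The curves agree because valuations are independent. □

## IV. SWEEP: A Fast Privacy-Preserving Mechanism

We first determine what a private auction can collect from one bidder. Both mechanisms rely on these bounds.

### A. Private Curves and Yields

A *private curve* is a nondecreasing function $y:V_i\to[0,1]$ whose end values $a=y(\underline v_i)$ and $a'=y(\overline v_i)$ satisfy
$$0\le a\le a'\le1,\qquad a'\le e^\varepsilon a+\delta,\qquad 1-a\le e^\varepsilon(1-a')+\delta. \tag{2}$$
These are exactly the admissible rules for a single bidder. By Lemma 1, every curve of an admissible rule is a private curve.

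**Lemma 2.** *If $y$ is nondecreasing with end values $a,a'$, then for every $\pi\ge0$,*
$$\mathrm{Pay}_i(y)-\pi\,\mathbf Ey\le a(\underline v_i-\pi)+(a'-a)G_i(\pi),\quad\text{where } G_i(\pi)=\max_{t\in V_i}(t-\pi)^+q_i(t). \tag{3}$$

*Proof.* Write $y=a+\int_a^{a'}\mathbf 1[y>\zeta]\,d\zeta$. Each set $L=\{y>\zeta\}$ with $\zeta<a'$ is a nonempty upper interval of $V_i$. If $t=\inf L$, then $\mathrm{Pay}_i(\mathbf 1_L)=t\Pr[v_i\in L]$ and $\Pr[v_i\in L]\le q_i(t)$. Also $\mathrm{Pay}_i(1)=\underline v_i$. The claim follows by linearity. □

Put $\theta=1/(1+e^\varepsilon)$ and $\tau=1-2\theta=\tanh(\varepsilon/2)$. When $\delta=0$, adding the last two inequalities of (2) gives $a'-a\le\tau$.

Randomized response at price $t$ is the curve $\sigma_t(z)=\theta+\tau\mathbf 1[z\ge t]$. It is $\varepsilon$-private, and $\mathrm{Pay}_i(\sigma_t)=\theta\underline v_i+\tau r_i(t)$. Offering it to one bidder shows that
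$$\mathrm{OPT}_{\varepsilon,0}(U)\ge\tau\max_{i\in U}R_i. \tag{4}$$
Define the *yield* of bidder $i$ by
$$\rho_i=\max_{t\in V_i}\frac{\mathrm{Pay}_i(\sigma_t)}{\mathbf E\sigma_t}=\max_{t\in V_i}\frac{\theta\underline v_i+\tau r_i(t)}{\theta+\tau q_i(t)}\in V_i. \tag{5}$$
Up to a term in $\delta$, no private auction collects more than $\rho_i$ per win from bidder $i$.

**Lemma 3.** *Every private curve satisfies $\mathrm{Pay}_i(y)\le\rho_i\mathbf Ey+\delta R_i$.*

*Proof.* Let $a=y(\underline v_i)$ and $y'=\min\{y,e^\varepsilon a\}$. Since $\tau/\theta=e^\varepsilon-1$ and $\rho_i\ge\underline v_i$, definition (5) gives
$$(\underline v_i-\rho_i)+(e^\varepsilon-1)G_i(\rho_i)\le0.$$
Lemma 2 with $\pi=\rho_i$ now gives $\mathrm{Pay}_i(y')\le\rho_i\mathbf Ey'\le\rho_i\mathbf Ey$. The remainder $y-y'$ is nondecreasing, starts at $0$ and is at most $\delta$. Lemma 2 with $\pi=0$ bounds its payment by $\delta R_i$. □

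### B. Design Details

Number the bidders from left to right. Let $N^-(i)$ and $N^+(i)$ be the earlier and the later bidders that conflict with $i$. The set $N^-(i)$ lies in a half-disk of radius $d$, and three $60^\circ$ sectors split it into three cliques [18].

1. For $i=n,\dots,1$, set $\pi_i=\sum_{j\in N^+(i)}g_j$, and define a number $g_i$ and a curve $\psi_i$ as follows.
   - If $\pi_i>\overline v_i$, set $g_i=0$ and $\psi_i=0$.
   - Otherwise choose a price $t_i\ge\pi_i$ attaining $G_i(\pi_i)$. Maximize the right side of (3), with $\pi=\pi_i$, over the polygon (2). Let $g_i$ be the maximum and $(a_i,a_i')$ a maximizer. Set $\psi_i(z)=a_i+(a_i'-a_i)\mathbf 1[z\ge t_i]$.
2. For $i=1,\dots,n$, call $i$ *available* if nobody in $N^-(i)$ has won. An available bidder wins with probability $\psi_i(b_i)$.
3. A winner pays $\big(a_i\underline v_i+(a_i'-a_i)t_i\mathbf 1[b_i\ge t_i]\big)/\psi_i(b_i)$. Losers pay nothing.

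The running time is $O(n^2)$. By construction and Lemma 2, $g_i\ge0$, and every private curve $y$ satisfies
$$\mathrm{Pay}_i(y)\le g_i+\pi_i\mathbf Ey,\qquad\text{with equality for }y=\psi_i. \tag{6}$$

### C. Analysis of SWEEP

**Theorem 2.** *For all priors, all $\varepsilon>0$ and all $\delta\in[0,1]$, SWEEP is strategy-proof and $(\varepsilon,\delta)$-private, and its expected revenue is at least $\mathrm{OPT}_{\varepsilon,\delta}/4$.*

#### 1) Revenue

**Lemma 4.** *Let $y_1,\dots,y_n$ be private curves with $\sum_{i\in N^-(j)}\mathbf Ey_i\le\Lambda$ for every $j$. Then SWEEP earns at least $\sum_i\mathrm{Pay}_i(y_i)/(1+\Lambda)$ in expectation.*

*Proof.* Let $W$ be the winner set. The availability of $i$ is independent of $v_i$. By the equality in (6), the expected revenue is
$$\sum_i\big(g_i\Pr[i\text{ available}]+\pi_i\Pr[i\in W]\big)=\sum_jg_j\big(\Pr[j\text{ available}]+\mathbf E|W\cap N^-(j)|\big)\ge\sum_jg_j.$$
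By the inequality in (6),
$$\sum_i\mathrm{Pay}_i(y_i)\le\sum_jg_j\Big(1+\sum_{i\in N^-(j)}\mathbf Ey_i\Big)\le(1+\Lambda)\sum_jg_j.\qquad\square$$

A feasible set has at most three members in $N^-(j)$. The curves of any admissible rule therefore satisfy Lemma 4 with $\Lambda=3$, which proves the revenue bound.

#### 2) Strategy-proofness

A bidder cannot affect his own availability. When available, he faces a nondecreasing curve with expected payment (1).

#### 3) Differential Privacy

Draw in advance an independent coin of bias $\psi_i(b_i)$ for each bidder. A bid affects only its own coin, which is $(\varepsilon,\delta)$-private by (2). The winner set is a function of the coins. This completes the proof of Theorem 2.

## V. CORE: An Approximation Scheme for the Optimal Private Revenue

### A. Design Rationale

With finitely many possible bids, the best private auction solves a linear program whose size is exponential in the number of bidders. CORE replaces it by programs of constant size.

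We first cut the plane into blocks, each of which can have only a bounded number of winners. In each block we then select a *core* of bounded size, without looking at the bids. Suppose that an auction adds some bidders outside the core to a set $A$ of winners. By Lemma 3, they contribute essentially no more than their yields. The core will contain many disjoint ways of completing $A$, each with at least that total yield. Randomized response extracts the full yield from one of them with high probability.

Fix $\eta\in(0,1)$, put $k=\lceil8/\eta\rceil$, and fix any constant $\varepsilon_0\ge k^3$. Set
$$K=4k^2,\qquad h=\lceil(1+e^{\varepsilon_0})^K\ln k\rceil,\qquad D=(hK+1)^{K^k},\qquad c=\frac1{kD^K}.$$
The core is used when $\varepsilon\le\varepsilon_0$. When $\varepsilon>\varepsilon_0$ we assume MHR priors, and a simpler rule suffices. For MHR priors one may thus take $\varepsilon_0=k^3$, so that all constants depend on $\eta$ alone.

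### B. Design Details

**Phase 1: Graph Partition**

For a shift $\kappa\in\{0,\dots,k-1\}$, discard each bidder whose location $(X,Y)$ has $\lfloor X/d\rfloor\equiv\kappa$ or $\lfloor Y/d\rfloor\equiv\kappa\pmod k$. Each bidder is discarded under at most two shifts. The others lie in squares of side $(k-1)d$, and bidders in different squares do not conflict. The bidders of one square form a *block*.

A square is covered by at most $K$ squares of side $d/2$, and the bidders in each of these form a clique. Hence a block has at most $K\omega$ bidders, and its feasible sets have size at most $K$.

**Phase 2: Core Selection (for $\varepsilon\le\varepsilon_0$)**

Write $\rho(B)=\sum_{i\in B}\rho_i$. Run Algorithm 1 on each block $U$ of each shift.

> **Algorithm 1: Core Selection**
>
> 1. Set $J_0=\emptyset$.
> 2. For $\ell=0,\dots,k-1$:
>    - For each feasible $A\subseteq J_\ell$ and each $j=1,\dots,h$ in turn, let $B^\ell_j(A)$ maximize $\rho(B)$ over the sets $B\subseteq U\setminus\big(J_\ell\cup B^\ell_1(A)\cup\dots\cup B^\ell_{j-1}(A)\big)$ for which $A\cup B$ is feasible. The empty set is allowed.
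>    - Let $J_{\ell+1}$ be the union of $J_\ell$ and all the sets $B^\ell_j(A)$.
> 3. Return the core $J=J_k$.

The set $J_\ell$ has at most $(|J_\ell|+1)^K$ feasible subsets. Therefore $|J_{\ell+1}|+1\le(hK+1)(|J_\ell|+1)^K$. It follows that $|J|+1\le D$, and that $J$ has at most $D^K$ feasible subsets.

**Phase 3: Winner Determination**

*Case $\varepsilon\le\varepsilon_0$.* For $i\in J$ and $1\le j\le kD$, let $t^-_{ij}$ and $t^+_{ij}$ be the smallest and largest $t\in V_i$ with $r_i(t)\ge jR_i/(kD)$. Let $P_i$ consist of these prices and $\underline v_i$. Each bid is rounded down to $P_i$.

For each feasible $S\subseteq J$ and each $\vec t\in\prod_{i\in J}P_i$, let $z(S,\vec t)\ge0$ be the probability of choosing $S$ at the rounded profile $\vec t$. The revenue of this rule is linear in $z$. We maximize it subject to
$$\begin{aligned}
&\textstyle\sum_Sz(S,\vec t)=1&&\text{for all }\vec t,\\
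&z(S,\vec t)\le e^\varepsilon z(S,\vec t')&&\text{if }\vec t,\vec t'\text{ differ in one entry},\\
&\textstyle\sum_{S\ni i}z(S,\vec t)\le\sum_{S\ni i}z(S,\vec t')&&\text{if }\vec t'\text{ arises from }\vec t\text{ by raising }t_i.
\end{aligned} \tag{7}$$
CORE takes the shift whose programs have the largest total value. It then samples the winners of each block independently from the optimal solutions.

*Case $\varepsilon>\varepsilon_0$, with MHR priors.* Take a uniformly random shift, and put $m=\lfloor e^\varepsilon/k\rfloor$. Define $\varphi_i(u)=\phi_i(q_i^{-1}(u))^+$ for $0<u<1$, and $\varphi_i(u)=0$ for $u\ge1$. This function is nonincreasing. In each block, apply the following *label rule*.

1. Give bidder $i$ the label $\max\{1,\lceil mq_i(b_i)\rceil\}$.
2. Independently, with probability $1/k$, replace each label by a uniform element of $\{1,\dots,m\}$.
3. Give bidder $i$ the weight $w_i=\varphi_i(\lambda_i/m)$, where $\lambda_i$ is his resulting label. Choose a feasible set $S$ of maximum weight, breaking ties by the smallest $\sum_{i\in S}2^i$.

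Under this tie-breaking, a bidder of weight zero never wins.

**Phase 4: Payment Scheme**

In the first case, a winner pays $p_i(\vec b)/x_i(\vec b)$, computed from the table $z$ by (1). In the second case, he pays the infimum of the bids with which he would win, with the other bids and all random choices held fixed. Losers pay nothing, and no winner pays more than his bid.

*Running time.* A maximum-weight feasible subset of a block can be found in time $n^{O(k)}$ by dynamic programming over columns of width $d$, as in [19]. Indeed, each column holds at most $4k$ winners, and only adjacent columns interact.

Algorithm 1 solves a constant number of these problems per block, and (7) has constant size. Under the label rule, a binary search finds each payment with $O(\varepsilon)$ such problems. The total time is $C(1+\varepsilon)n^{O(1/\eta)}$, where $C$ depends only on $\eta$ and $\varepsilon_0$. This constant is enormous, so SWEEP is the mechanism suited to implementation.

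### C. Analysis of CORE

#### 1) Revenue

In this subsection $U$ is a block and $0\le\delta\le c\tau/\omega$. Since $|U|\le K\omega$ and $K\le D^K$, inequality (4) gives
$$\delta\sum_{i\in U}R_i\le\frac\tau k\max_{i\in U}R_i\le\frac1k\mathrm{OPT}_{\varepsilon,\delta}(U). \tag{8}$$
The first lemma says that the bidders outside the core can be ignored.

**Lemma 5.** *If $\varepsilon\le\varepsilon_0$, then $\mathrm{OPT}_{\varepsilon,\delta}(J)\ge(1-3/k)\,\mathrm{OPT}_{\varepsilon,\delta}(U)$.*

*Proof.* Let $M$ be admissible on $U$. The $k$ layers $J_{\ell+1}\setminus J_\ell$ are disjoint, so one of them, $H=J_{\ell+1}\setminus J_\ell$, satisfies
$$\sum_{i\in H}\mathrm{Rev}_i(M)\le\mathrm{Rev}(M)/k.$$
For $i\in H$, let $\sigma^i$ be a randomized response curve attaining $\rho_i$. Define a rule $M'$ on $J$ as follows.

1. Run $M|_{J_\ell}$ on the bids of $J_\ell$, and call the result $A$.
2. Independently, *flag* each $i\in H$ with probability $\sigma^i(b_i)$.
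3. Let $B$ be the first of $B^\ell_1(A),\dots,B^\ell_h(A)$ all of whose members are flagged, or $\emptyset$ if there is none. Output $A\cup B$.

The output is feasible by Algorithm 1.

*Privacy.* A bid in $J_\ell$ affects only $A$, which is private by Lemma 1. A bid in $H$ affects only its own flag, because step 1 uses simulated bids outside $J_\ell$. The other bids are unused. The set $A$ and the flags are independent and determine the output, so $M'$ is $(\varepsilon,\delta)$-private.

*Monotonicity.* Bidders in $J_\ell$ win exactly as under $M|_{J_\ell}$. A bidder $i\in H$ wins only if flagged. His winning probability is thus $\sigma^i(b_i)$ times a factor that does not depend on $b_i$. Hence $M'$ is monotone.

*Revenue.* The curve of $i\in H$ is a multiple of $\sigma^i$, so $\mathrm{Rev}_i(M')=\rho_i\Pr[i\in B]$. Consequently
$$\mathrm{Rev}(M')=\sum_{i\in J_\ell}\mathrm{Rev}_i(M)+\mathbf E\,\rho(B).$$
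Condition on the bids and on $A$. The sets $B^\ell_j(A)$ are disjoint and have at most $K$ members each. They are therefore fully flagged independently, each with probability at least $\theta^K$. The probability that none is fully flagged is at most $\exp(-h\theta^K)\le1/k$. Their yields are nonincreasing in $j$, so
$$\mathbf E\,\rho(B)\ge(1-1/k)\,\mathbf E\,\rho\big(B^\ell_h(A)\big).$$

Now let $W=M(\vec v)$, with $\vec v$ drawn from the priors. Then $W\cap J_\ell$ has the same distribution as $A$. The set $W\setminus J_{\ell+1}$ was a candidate when Algorithm 1 chose $B^\ell_h(W\cap J_\ell)$: it avoids $J_{\ell+1}$, and its union with $W\cap J_\ell$ is feasible. With Lemma 3, this gives
$$\mathbf E\,\rho\big(B^\ell_h(A)\big)\ge\mathbf E\,\rho(W\setminus J_{\ell+1})\ge\sum_{i\in U\setminus J_{\ell+1}}\big(\mathrm{Rev}_i(M)-\delta R_i\big).$$
Altogether, $\mathrm{Rev}(M')\ge(1-1/k)^2\mathrm{Rev}(M)-\delta\sum_{i\in U}R_i$. Apply (8) and take the supremum over $M$. □

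**Lemma 6.** *If $\varepsilon\le\varepsilon_0$, then $\mathrm{OPT}_{\varepsilon,0}(J)\ge(1-1/k)\,\mathrm{OPT}_{\varepsilon,\delta}(J)$.*

*Proof.* Let $M$ be admissible on $J$, and let $\nu\le D^K$ be the number of feasible subsets of $J$. Let $M'$ run $M$ with probability $1-1/k$, and otherwise output a uniformly random feasible subset. This rule is monotone and earns at least $(1-1/k)\mathrm{Rev}(M)$.

Since $\tau\le e^\varepsilon-1$, we have $\delta\le(e^\varepsilon-1)/(k\nu)$. For neighboring profiles and any feasible $S$, it follows that
$$\Pr[M'(\vec b)=S]\le(1-1/k)e^\varepsilon\Pr[M(\vec b')=S]+\delta+\frac1{k\nu}\le e^\varepsilon\Pr[M'(\vec b')=S].\qquad\square$$

**Lemma 7.** *The value of program (7) is at least $(1-1/k)\,\mathrm{OPT}_{\varepsilon,0}(J)$.*

*Proof.* Put $\gamma=1/(kD)$. The set $P_i$ cuts $V_i$ into *cells* $[l,l')\cap V_i$, where $l,l'$ are consecutive prices. For the last cell, put $l'=\infty$ and $r_i(\infty)=0$. We claim that each point $t\ne l$ of a cell satisfies
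$$\min\{r_i(l),r_i(l')\}\ge r_i(t)-\gamma R_i. \tag{9}$$
This is clear if $r_i(t)\le\gamma R_i$. Otherwise let $j=\lfloor r_i(t)/(\gamma R_i)\rfloor\ge1$, so that $t^-_{ij}\le l<l'\le t^+_{ij}$. The intervals $[t^-_{ij'},t^+_{ij'}]$ shrink as $j'$ grows. Every point of $P_i$ in $[t^-_{ij},t^+_{ij}]$ therefore equals some $t^\pm_{ij'}$ with $j'\ge j$, and has $r_i\ge j\gamma R_i$. This proves (9).

Let $M$ be monotone and $\varepsilon$-private on $J$. Define $\hat M$ by replacing each bid with an independent draw from the prior conditioned on the bid's cell, and then running $M$. For a cell of probability zero, use its left endpoint. The rule $\hat M$ is $\varepsilon$-private by averaging, and monotone because the cells are ordered. It depends only on the rounded bids, so it is feasible for (7).

Resampling preserves each prior. The curve of $i$ under $\hat M$ is thus obtained by averaging his curve $y$ under $M$ over each cell. Write $y=a+\int_a^{a'}\mathbf 1[y>\zeta]\,d\zeta$, where $a'-a\le\tau$, and consider one upper interval $L=\{y>\zeta\}$.

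- If $L$ is a union of cells, averaging leaves $\mathbf 1_L$ unchanged.
- Otherwise $L$ splits exactly one cell, with endpoints $l,l'$, and $l\notin L$. Averaging turns $\mathbf 1_L$ into a convex combination of $\mathbf 1[\,\cdot\ge l]$ and $\mathbf 1[\,\cdot\ge l']$, whose payment is at least $\min\{r_i(l),r_i(l')\}$. The original payment $\mathrm{Pay}_i(\mathbf 1_L)$ equals $r_i(\inf L)$ if $L$ contains its infimum, and $\lim_{t\downarrow\inf L}r_i(t)$ if it does not. By (9), the loss is at most $\gamma R_i$.

Integrating over $\zeta$, the payment of bidder $i$ falls by at most $\tau\gamma R_i$. By (4) and $|J|\le D$, the total loss is at most $\mathrm{OPT}_{\varepsilon,0}(J)/k$. □

For large $\varepsilon$ we need some standard facts about an MHR prior. Let $T_i(s)=q_i^{-1}(e^{-s})$. Then
$$\frac{T_i(s)}s\text{ is nonincreasing},\qquad T_i(s)\le esR_i\ \ (s\ge1),\qquad\Big(1-\frac1s\Big)T_i(s)\le\phi_i(T_i(s))\le T_i(s). \tag{10}$$
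The first holds because $T_i$, the inverse of the convex increasing function $-\ln q_i$, is concave with $T_i(0)\ge0$. The second follows from the first and $R_i\ge T_i(1)/e$. For the third, put $t=T_i(s)$ and note that $s=\int_{\underline v_i}^tf_i/q_i\le tf_i(t)/q_i(t)$.

**Lemma 8.** *If $\varepsilon\ge k^3$ and the priors are MHR, the label rule earns at least $(1-6/k)\,\mathrm{OPT}_{\varepsilon,\delta}(U)$ from $U$ in expectation.*

*Proof.* The label rule is monotone (see Theorem 4), so bidder $i$ pays $\mathbf E[\phi_i(v_i)\mathbf 1[i\text{ wins}]]$. If his label is replaced, winning is independent of $v_i$, and $\mathbf E\phi_i(v_i)=\underline v_i\ge0$. If his label is kept and he wins, then $\phi_i(v_i)\ge w_i$. The labels are independent and uniform, even conditioned on his label being kept. The revenue is therefore at least $(1-1/k)\Phi$, where $\Phi$ is the expected maximum weight of a feasible set under uniform labels.

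Let $M$ be admissible on $U$. Fix a bidder and drop his index. View his curve as a nonincreasing function $y(u)$ of the uniform quantile $u=q(v)$, with mean $\bar y$. Put $w(u)=\varphi(\lceil mu\rceil/m)$. We compare $\int wy$ with $\int\varphi y\ge\mathrm{Pay}(y)$.

Let $s_1=(1+1/k)\varepsilon$, $s_2=(1-1/k)\varepsilon$, and $u_j=e^{-s_j}$. Our parameters and (10) give
$$u_1\le u_2/2,\qquad mu_2\ge\frac{e^{\varepsilon/k}}{2k}\ge2,\qquad\varphi(u_1)\le T(s_1)\le2e\varepsilon R.$$
We treat three ranges of $u$.

*(a) $u\le u_1$.* Virtual valuations are nonnegative here by (10), so $\int_0^{u_1}\varphi=u_1T(s_1)\le R$. Privacy gives $y\le e^\varepsilon\bar y+\delta$. Hence
$$\int_0^{u_1}\varphi y\le2e\varepsilon e^{-\varepsilon/k}R\bar y+\delta R.$$

*(b) $u_1<u\le u_2/2$.* Here $\lceil mu\rceil/m\le u_2$, so (10) gives
$$w(u)\ge\varphi(u_2)\ge\frac{s_2-1}{s_1}T(s_1)\ge(1-3/k)\varphi(u).$$

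*(c) $u>u_2/2$.* Monotonicity gives $y(u)\le\bar y/u\le2\bar y/u_2$. Also $\varphi(u)\ge w(u)\ge\varphi(u+1/m)$. Therefore
$$\int_{u_2/2}^1(\varphi-w)y\le\frac{2\bar y}{u_2}\int_{u_2/2}^{u_2/2+1/m}\varphi\le\frac{2\bar y\,\varphi(u_1)}{mu_2}\le8ek\varepsilon e^{-\varepsilon/k}R\bar y.$$

With $\xi=10ek\varepsilon e^{-\varepsilon/k}$, the three ranges together give
$$\int_0^1wy\ge(1-3/k)\,\mathrm{Pay}(y)-\xi R\bar y-\delta R.$$
Since $\varepsilon\ge k^3$ and $k\ge8$, we have $\xi\le10ek^4e^{-k^2}\le1/(8k^3)\le\tau/(kK)$.

Sum over $i\in U$. The left sides add up to the expected weight of the winners of $M$ under the true labels, which is at most $\Phi$. Also $\sum_i\bar y_i\le K$. By (4) and (8),
$$\Phi\ge(1-3/k)\mathrm{Rev}(M)-\frac2k\mathrm{OPT}_{\varepsilon,\delta}(U).$$
Taking the supremum over $M$ gives $\Phi\ge(1-5/k)\mathrm{OPT}_{\varepsilon,\delta}(U)$, and the lemma follows. □

We can now prove the main result.

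**Theorem 3.** *Suppose that $\varepsilon\le\varepsilon_0$, or that all priors are MHR. For every $0\le\delta\le c\tanh(\varepsilon/2)/\omega$, the expected revenue of CORE is at least*
$$(1-\eta)\,\mathrm{OPT}_{\varepsilon,\delta}.$$
*If $\varepsilon\le\varepsilon_0$, then for every $\beta\in(0,1)$ the realized revenue is at least*
$$(1-\eta)\,\mathrm{OPT}_{\varepsilon,\delta}-2k^3v_{\max}\ln(1/\beta)$$
*with probability at least $1-\beta$ over the valuations and the mechanism's random choices.*

*Proof.* Let $M$ be admissible on $\mathcal N$. Lemma 1 gives $\mathrm{OPT}_{\varepsilon,\delta}(U)\ge\sum_{i\in U}\mathrm{Rev}_i(M)$ for every block. Each bidder survives at least $k-2$ shifts. The average over shifts of $\sum_U\mathrm{OPT}_{\varepsilon,\delta}(U)$ is therefore at least $(1-2/k)\mathrm{OPT}_{\varepsilon,\delta}$.

If $\varepsilon>\varepsilon_0$, Lemma 8 gives the factor $(1-2/k)(1-6/k)\ge1-\eta$.

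If $\varepsilon\le\varepsilon_0$, Lemmas 5–7 show that each program has value at least $(1-5/k)\mathrm{OPT}_{\varepsilon,\delta}(U)$. The best shift thus has expected revenue $\mu\ge(1-7/k)\mathrm{OPT}_{\varepsilon,\delta}$.

In this second case the shift is deterministic, and the revenues of the blocks are independent variables in $[0,Kv_{\max}]$. We may assume $\mu>0$. By the Chernoff bound, their sum falls below $\mu-t$ with probability at most $\exp(-t^2/(2Kv_{\max}\mu))$. Take
$$t=\frac\mu k+\frac{kKv_{\max}}2\ln\frac1\beta\ \ge\ \sqrt{2Kv_{\max}\mu\ln(1/\beta)}.$$
The failure probability is then at most $\beta$, and $(1-1/k)(1-7/k)\ge1-\eta$. □

For general priors, the running time cannot be made polynomial in $1/\eta$ unless NP = RP. If every $V_i=\{1\}$, then $\mathrm{OPT}_{\varepsilon,0}=\alpha$. Taking $\eta=1/(2n)$ would produce a maximum independent set with probability at least $1/2$, and that problem is NP-hard in unit disk graphs [7].

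#### 2) Strategy-proofness

**Theorem 4.** *CORE is strategy-proof.*

*Proof.* The shift, cores, price sets and programs do not depend on the bids. When $\varepsilon\le\varepsilon_0$, rounding down preserves order, so the last constraint of (7) makes the rule monotone. Its expected payments are (1).

For the label rule, fix all random choices. A higher bid cannot lower the bidder's weight. Raising his weight adds the same amount to every set containing him, and ties are broken in a fixed order. A winner therefore remains a winner. The threshold payment is (1) for this deterministic rule, and averaging over the random choices completes the proof. □

#### 3) Differential Privacy

**Theorem 5.** *CORE is $\varepsilon$-differentially private.*

*Proof.* Fix the shift. A bid affects at most one block, and the blocks are sampled independently. When $\varepsilon\le\varepsilon_0$, the second constraint of (7) makes each block $\varepsilon$-private.

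Under the label rule, a bid affects only its own label. Whatever the bid, each label has probability between $1/(km)\ge e^{-\varepsilon}$ and $1$. The winners are a function of the labels. □

A winner's payment can depend on other bids in his block, and Theorem 5 does not cover it. Payments can be protected with noise, as in [15], at the cost of another factor $1-\eta$. With probability $1-\eta$, allocate as CORE does and charge nothing. Otherwise allocate nothing, and charge each bidder $(1-\eta)/\eta$ times his CORE payment plus independent Laplace noise of scale $nv_{\max}/(\eta\varepsilon)$.

Each branch is $\varepsilon$-private even when the charges are published. Expected allocations and payments are both scaled by $1-\eta$, so the auction remains strategy-proof. Its individual rationality, however, holds only in expectation.

## VI. Comparison with the Non-Private Optimum

We now return to the benchmark $\mathcal{REV}^*$ used in [26]. The comparison is analytical.

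### A. Additive Guarantee

**Theorem 6.** *Suppose that the priors are MHR and each $\phi_i$ varies by at most $\Delta$, as in [26]. Then the expected revenue of CORE is at least*
$$(1-\eta)\,\mathcal{REV}^*-\frac{\alpha\Delta}\varepsilon\ln\frac{en}\alpha.$$
*If $\varepsilon\le\varepsilon_0$, the realized revenue is at least this quantity minus $2k^3v_{\max}\ln(1/\beta)$, with probability at least $1-\beta$.*

*Proof.* By Theorem 3, it suffices to find one monotone $\varepsilon$-private rule that loses at most the stated additive term. We use the exponential mechanism [15], [21], [26], which chooses a feasible $S$ with probability proportional to $\exp\big(\frac\varepsilon\Delta\sum_{i\in S}\phi_i(b_i)\big)$. Raising $b_i$ multiplies the weights of the sets containing $i$ by a common factor in $[1,e^\varepsilon]$ and leaves the other weights unchanged. The rule is therefore monotone and $\varepsilon$-private.

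At each profile, its expected virtual surplus is $\frac\Delta\varepsilon(\ln Z-\mathrm{Ent})$, where $Z$ is the total weight and $\mathrm{Ent}$ is the entropy of the outcome. The term $\frac\Delta\varepsilon\ln Z$ is at least the maximum virtual surplus. There are at most $(en/\alpha)^\alpha$ feasible sets, so $\mathrm{Ent}\le\alpha\ln(en/\alpha)$. Myerson's identity completes the proof. □

In a fixed area, $\alpha$ is bounded. For fixed $\varepsilon$, $\eta$, $\Delta$ and $v_{\max}$, and a cutoff $\varepsilon_0\ge\varepsilon$, Theorem 6 gives $(1-\eta)\mathcal{REV}^*-O(\ln n)$ with inverse-polynomial failure probability. This is the form of [26, Theorem 6], with $1-\eta$ in place of $1/12$ and with $\delta=0$.

Theorem 3 says more than Theorem 6, because the exponential mechanism need not be close to the best private auction. Consider one bidder with a uniform value on $[0,1]$. The exponential-time mechanism of [26, Section IV] has the curve $\frac12+\frac12\tanh(\varepsilon\phi/8)$, and earns at most $\frac\varepsilon{16}\mathbf E\phi^2=\varepsilon/48$. By (4), CORE earns at least $(1-\eta)\tau/4$, which is about $\varepsilon/8$ for small $\varepsilon$ and $\eta$.

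### B. Multiplicative Guarantee

**Theorem 7.** *For MHR priors, the expected revenue of SWEEP with $\delta=0$ is at least*
$$\frac1{45}\min\Big\{1,\frac\varepsilon{\ln(e\omega)}\Big\}\,\mathcal{REV}^*.$$
*The expected revenue of CORE is at least $1-\eta$ times this amount.*

*Proof.* Let $M$ be any monotone rule, and let $\bar x_i$ be the probability that $i$ wins under $M$. Put $z_i=\bar x_i+1/\omega$. We construct an $\varepsilon$-private curve $y_i$ with
$$\mathbf Ey_i\le z_i,\qquad\mathrm{Pay}_i(y_i)\ge\frac\tau2\min\Big\{1,\frac{\ln(1/\theta)}{\ln(e\omega)}\Big\}\,\mathrm{Rev}_i(M). \tag{11}$$
If $\bar x_i=0$, take $y_i=0$. Otherwise let $t=q_i^{-1}(\bar x_i)$. Since $\phi_i$ is increasing, a threshold maximizes the payment among curves of mean $\bar x_i$. Hence $\mathrm{Rev}_i(M)\le t\bar x_i$. Note also that scaling a private curve by a factor in $[0,1]$ keeps it private, since this amounts to discarding a win at random.

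If $\theta\le z_i$, take $y_i=\sigma_t/2$. Its mean is $(\theta+\tau\bar x_i)/2\le z_i$, and its payment is at least $\tau t\bar x_i/2$.

If $\theta>z_i$, let $t'=q_i^{-1}(\theta)$ and take $y_i=\frac{z_i}{2\theta}\sigma_{t'}$. Its mean is $z_i(1+\tau)/2\le z_i$, and its payment is at least $\tau z_it'/2$. Since $\bar x_i<\theta$, (10) gives $t'\ge t\ln(1/\theta)/\ln(1/\bar x_i)$. Moreover,
$$\bar x_i\ln(1/\bar x_i)\le\bar x_i\ln\omega+1/\omega\le z_i\ln(e\omega).$$
These inequalities prove (11).

Each $N^-(j)$ is a union of three cliques, so $\sum_{i\in N^-(j)}z_i\le6$. Lemma 4 shows that SWEEP earns at least
$$\frac\tau{14}\min\Big\{1,\frac{\ln(1/\theta)}{\ln(e\omega)}\Big\}\,\mathrm{Rev}(M).$$
The constant $1/45$ follows from $\tau\ge0.46\min\{1,\varepsilon\}$ and $\ln(1/\theta)\ge0.69\max\{1,\varepsilon\}$. The claim for CORE follows from Theorem 3. □

### C. The Cost of Privacy

**Theorem 8.** *For every $\omega\ge1$ and every multiple $n$ of $\omega$, there is an instance with clique number $\omega$ and identical MHR priors such that, for all $\varepsilon$ and $\delta$,*
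$$\mathcal{REV}^*\ge\frac n\omega\cdot\frac{\ln(2\omega)}5,\qquad\mathrm{OPT}_{\varepsilon,\delta}\le\frac n\omega(\varepsilon+\delta\omega).$$
*In particular, the fraction in Theorem 7 is optimal for $\varepsilon$-private auctions up to an absolute constant.*

*Proof.* Place $n/\omega$ cliques of size $\omega$ far apart. Let each value be a standard exponential variable conditioned on $[0,\ln(4\omega)]$. This prior is MHR, has bounded virtual valuations, and satisfies $q(t)\le e^{-t}$.

Each bidder accepts the price $\ln(2\omega)$ with probability at least $1/(4\omega)$. Offering this price to the members of a clique in turn makes a sale with probability at least $1-e^{-1/4}>1/5$. This proves the first bound.

For every $t$, we have $(e^\varepsilon-1)(t-\varepsilon)q(t)\le(e^\varepsilon-1)e^{-\varepsilon}\le\varepsilon$. By (5), this means $\rho_i\le\varepsilon$. Also $R_i\le1$. A clique has at most one winner, so Lemma 3 bounds its expected revenue by $\varepsilon+\delta\omega$. □

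Theorem 8 also limits how the bound stated in [26] can be read. Fix $\varepsilon$, choose $\omega$ with $\ln(2\omega)\ge120(\varepsilon+1)$, and fix $\delta\le1/\omega$. Every admissible rule then earns at most $\mathcal{REV}^*/24$ in expectation, which is $\Omega(n)$ below $\mathcal{REV}^*/12$. The payments (1) are nonnegative, so a high-probability guarantee of $\mathcal{REV}^*/12-O(\ln n)$ is also impossible on these instances. The constant in that additive term must be allowed to depend on the area. The constants in Theorems 2, 3 and 7 do not depend on it.

## VII. Conclusion

For a single channel with independent priors, the optimal revenue of a strategy-proof, $\varepsilon$-private spectrum auction can be approximated to any fixed accuracy in polynomial time. This holds for every $\varepsilon$ under MHR priors and for bounded $\varepsilon$ under arbitrary priors. A factor of $4$ is achievable in quadratic time for all priors and privacy parameters. For MHR priors, we have also determined the worst-case cost of pure privacy up to a constant factor. We leave open whether an approximation scheme exists for large $\delta$, or for unbounded $\varepsilon$ without the MHR assumption.
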